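\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MB}{\mathfrak{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tsin}{\overline{\sin}}
\DeclareMathOperator{\Proj}{Proj}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{Minimax Bias of Item Parameter Estimation via $k$-Way Margins in Item Response Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence-based estimators of item parameters are thought to resist aberrant respondents because they judge each answer in the light of the answers to other items. This study asks how much protection the other items can give, and how many of them must be examined jointly. We consider the one-parameter logistic model with $J$ items and a fraction $\eps$ of arbitrary respondents. If the joint tables of all sets of $k$ items are available, the smallest worst-case asymptotic bias for a linear combination $a^\top b$ of the difficulties has order $\eps(|\one^\top a|+\|a\|_2+\|a\|_1/k)$, uniformly in $a$, $k$ and $J$. For a single item, the other items give no protection at all. For the centered difficulty profile, the root-mean-square bias has order $\eps/\min\{k,\sqrt J\}$. Thus pairwise methods gain only a constant factor from a long test, whereas margins of order $\sqrt J$ match complete response patterns up to a constant. For contrasts spread over many more than $k^2$ items, we also find the exact leading constant as $k\to\infty$, for every $\eps<1/2$. Finally, for small $\eps$, a polynomial-time estimator attains the root-mean-square rate from the sample margins.
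\end{abstract}

\section{Introduction}

Calibration samples in educational and psychological measurement often contain people who guess, cheat or answer carelessly. Their responses distort the item parameters estimated under item response theory (IRT), and a larger sample does not remove the distortion.

One remedy is to downweight implausible response patterns. Hong and Cheng (2019) did so with person-fit statistics. Itaya and Hayashi (2025) used the density power divergence of Basu et al.\ (1998) and the $\gamma$-divergence of Fujisawa and Eguchi (2008). They attributed much of the robustness of their estimators to the fact that the equation for one item draws on the answers to all the others. Since this coupling is costly in long tests, they also suggested handling the items in groups.

Another tradition deliberately looks at only a few items at a time. Limited-information methods use low-order margins of the response table (Maydeu-Olivares \& Joe, 2005). For the Rasch model, pairwise methods are well established (Zwinderman, 1995), and with clean data they have optimal or nearly optimal error rates (Nguyen \& Zhang, 2022; Yang \& Ma, 2024). Robust methods for two-way tables are also available (Welz et al., 2024).

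Together, these lines of work raise a question. If robustness comes from other items, how much is obtained by examining $k$ items at a time? We answer it for all estimators based on such margins, under the contamination model of Huber (1964). To our knowledge, the dependence of contamination bias on the order of the margins has not been determined for an IRT model.

Several of our tools are known. The reduction of minimax bias to pairs of indistinguishable parameters goes back to Huber (1964); see also Donoho and Liu (1988) and Chen et al.\ (2018). Bogdanov et al.\ (2016) used a duality between matching margins and bounded polynomials. Gains linear in the degree, governed by Bernstein-type inequalities, are familiar from Boolean approximation (Paturi, 1992) and binomial mixtures (Tian et al., 2017). Diakonikolas et al.\ (2022) matched moments on the binary cube to obtain computational lower bounds for robust estimation. Our problem differs in that the latent ability makes all responses dependent. The ability must be eliminated by polynomials of low degree, and it enters the exact constant.

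The model is described next. Section 2 defines the minimax bias and collects three lemmas. Section 3 gives its order, its exact constant, and a comparison with estimators that have an influence function. Section 4 constructs a computable estimator, and Section 5 discusses what remains open.

\subsection{IRT Model}

Let $J\ge2$, $D>0$ and $P(t)=1/(1+e^{-Dt})$. In the one-parameter logistic model (1PLM), the responses $u_1,\dots,u_J\in\{0,1\}$ are independent given the ability $\theta$, with success probabilities $P_j(\theta)=P(\theta-b_j)$. Put $Q_j=1-P_j$. The ability has the standard normal density $f$, so a response pattern has probability
\[
q_b(u)=\int\prod_{j=1}^J P_j(\theta)^{u_j}Q_j(\theta)^{1-u_j}f(\theta)\,d\theta .
\]
We write $\E_b$ for expectation under $q_b$. The proportion correct on item $j$ is $\varpi(b_j)$, where $\varpi(t)=\int P(\theta-t)f(\theta)\,d\theta$ has a negative derivative. The true difficulties lie in $\mathcal B=[-B,B]^J$ for a fixed $B>0$. The observed population is
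\[
p=(1-\eps)q_b+\eps H,\qquad 0<\eps\le\bar\eps<1/2,
\]
where $H$ is an arbitrary distribution on $\{0,1\}^J$.

Put $\eta=\eps/(1-\eps)$. The vector of ones is $\one$, and $\Pi$ subtracts from a vector the mean of its entries. The letters $c$ and $C$ denote positive constants that depend only on $D$, $B$ and $\bar\eps$, and may change from line to line.

\section{Robust Estimation from Margins}

\subsection{Minimax Bias}

Let $V_k$ be the space of polynomials of degree at most $k$ on $\{0,1\}^J$. Knowing the joint tables of all sets of at most $k$ items is the same as knowing $\E_pF$ for all $F\in V_k$. A functional $T(p)$ has \emph{order $k$} if it depends on $p$ only through these tables. An estimator that is a continuous function of the sample tables converges to such a functional as the sample grows. For $a\in\R^J$, define
\[
\MB_k(a)=\inf_{T\text{ of order }k}\ \sup_{b\in\mathcal B,\,H}\ \bigl|T((1-\eps)q_b+\eps H)-a^\top b\bigr| .
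\]
The case $k\ge J$ places no restriction on $T$.

We also use the larger space $V_k^+$ spanned by the products $g(\sum_ju_j)F(u)$, with $g$ arbitrary and $F\in V_k$. It corresponds to the $k$-way tables cross-classified by the total score. The resulting minimax bias is $\MB_k^+(a)\le\MB_k(a)$. The marginal and conditional likelihoods of the 1PLM depend only on the item totals and the score distribution, so their maximizers are covered by $V_1^+$.

Let $V$ be a linear space of functions that contains the constants. We call $b,b'\in\mathcal B$ \emph{$V$-confusable} if, for some $H$ and $H'$, the distributions $(1-\eps)q_b+\eps H$ and $(1-\eps)q_{b'}+\eps H'$ give the same expectation to every $F\in V$.

\begin{lemma}\label{dual}
The vectors $b,b'$ are $V$-confusable if and only if
\begin{equation}\label{conf}
|\E_bF-\E_{b'}F|\le2\eta\quad\text{for all }F\in V\text{ with }|F|\le1 .
\end{equation}
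The minimax bias for $a^\top b$ among functionals determined by $V$ is half the supremum of $|a^\top(b-b')|$ over $V$-confusable pairs.
\end{lemma}

\begin{proof}
Confusability means that $\E_bF-\E_{b'}F=\eta(\E_{H'}F-\E_HF)$ on $V$, which implies \eqref{conf}. Conversely, under \eqref{conf} the Hahn--Banach theorem represents $\E_b-\E_{b'}$ on $V$ by a signed measure $\nu$ of norm at most $2\eta$ and total mass zero. The measures $\nu_+/\eta$ and $\nu_-/\eta$ have equal mass, at most one. Adding a common measure to both gives probability distributions $H'$ and $H$.

A functional takes the same value at the two contaminated distributions of a confusable pair, which gives the lower bound on the bias. The bound is attained by the midrange of $a^\top b$ over all $b$ compatible with the observed expectations.
\end{proof}

In particular, $b$ and $b'$ are confusable for every $V$ when the total variation distance between $q_b$ and $q_{b'}$ is at most $\eta$.

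\subsection{Polynomial Weights and Change of Measure}

Write $\tsin x=\sin(\min\{x,\pi/2\})$ for $x\ge0$. Let $g$ be a real-valued finite linear combination of functions $e^{i\lambda t}$ with $\lambda\in[-\sigma,\sigma]$, and suppose $|g|\le1$ on $\R$. Duffin and Schaeffer (1937) showed that $g'^2+\sigma^2g^2\le\sigma^2$. Hence $\arcsin g$ is $\sigma$-Lipschitz, and
\begin{equation}\label{DS}
|g(t)-g(t')|\le2\tsin(\sigma|t-t'|/2).
\end{equation}
This inequality limits what margins can detect. In the other direction we use Chebyshev polynomials. For odd $m$ and $|x|\le m$, put
\[
\phi(x)=\sin\bigl(m\arcsin(x/m)\bigr),\qquad \kappa(x)=\bigl(\phi(x)/x\bigr)^2,\qquad\kappa(0)=1 .
\]
Then $\phi$ is an odd polynomial of degree $m$, and $\kappa$ is a polynomial of degree $m-1$ in $x^2$. When $k\ge4$, we always take $m$ to be the largest odd integer not exceeding $k/4$, so that $m\ge k/12$.

\begin{lemma}\label{poly}
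On $[-m,m]$ we have $|\phi|\le1$, $|\phi(x)-x|\le3x^2$ and $0\le\kappa(x)\le\min\{1,x^{-2}\}$. Moreover, $\kappa$ is $6$-Lipschitz.
\end{lemma}

\begin{proof}
Put $x=m\sin\alpha$ and $\psi(x)=\phi(x)/x$. Since $|\sin m\alpha|\le m|\sin\alpha|$, we have $|\psi|\le1$. All the claims then follow from $|\psi'|\le3$, which is trivial for $m=1$.

Let $m\ge3$. We have $\phi'=\cos(m\alpha)/\cos\alpha$ and $\phi''=(x\phi'/m^2-\phi)/\cos^2\alpha$. For $|x|\le1$ these give $|\phi''|\le2$, so $\psi(x)=\int_0^1\phi'(tx)\,dt$ satisfies $|\psi'|\le1$. For $|x|\ge1$, use $|\phi'|\le2$ when $|x|\le m/2$, and otherwise $|\phi'|\le m$, which holds because $m$ is odd. Thus $|\psi'|\le|\phi'/x|+|\phi|/x^2\le3$.
\end{proof}

\begin{lemma}\label{change}
Let $G$ depend only on the responses to a set $A$ of items. For all $b,b'\in\R^J$ and $s\in\R$,
\[
|\E_bG-\E_{b'}G|\le C\min\bigl\{1,\,|s|+\|(b-b'-s\one)_A\|_2\bigr\}\,(\E_bG^2+\E_{b'}G^2)^{1/2}.
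\]
\end{lemma}

\begin{proof}
Let $q,q'$ be the two laws of $u_A$. By the Cauchy--Schwarz inequality, the left side is at most $\|\sqrt q-\sqrt{q'}\|_2(2\E_bG^2+2\E_{b'}G^2)^{1/2}$. The square of the first factor is at most $2$, and at most the Kullback--Leibler divergence. The law $q_{b'}$ is also generated by difficulties $b'+s\one$ and abilities $N(s,1)$. Comparing the joint laws of $(\theta,u_A)$ bounds the divergence by $s^2/2+D^2\|(b-b'-s\one)_A\|_2^2/8$.
\end{proof}

\section{Properties of the Minimax Bias}

\subsection{Order of the Bias}

The key fact is that margins of order $k$ control any $k^2$ items jointly.

\begin{lemma}\label{ksq}
Let $b,b'$ be $V_k$-confusable. Write $v=b-b'=s\one+w$, where $s$ is a median of the entries of $v$. Then $|s|\le C\eta$, and $\|w_A\|_2\le C\eta$ for every set $A$ of at most $k^2$ items.
\end{lemma}

\begin{proof}
Taking $F=2u_j-1$ in \eqref{conf} gives $|\varpi(b_j)-\varpi(b_j')|\le\eta$, so $\|v\|_\infty\le C\eta$. This bounds $s$ and settles $k\le3$.

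Let $k\ge4$. By splitting $A$ according to sign and exchanging $b$ and $b'$, we may assume that $A$ is nonempty and $w_i>0$ on $A$. Because $s$ is a median, each $i\in A$ can be given its own partner $i'$ with $w_{i'}\le0$. Put $g_i=w_i-w_{i'}$ and $\rho=\|g\|_2$. The norm of $w$ on $A$ and its partners is at most $\rho$. Define
\[
X_i=e^{Db_i}u_i(1-u_{i'})-e^{Db_{i'}}u_{i'}(1-u_i),\qquad Y=\rho^{-1}\sum_{i\in A}g_iX_i .
\]
Given $\theta$, the $X_i$ are independent and bounded by $e^{DB}$. With $Q_j'$ computed under $b'$,
\[
\E_b[X_i\mid\theta]=0,\qquad
\E_{b'}[X_i\mid\theta]=e^{D\theta}Q_i'Q_{i'}'\,(e^{Dv_i}-e^{Dv_{i'}}).
\]
Hence $\ell(\theta)\rho\le\E_{b'}[Y\mid\theta]\le C\rho$, for a positive continuous function $\ell$ that depends only on $D$ and $B$. Under either parameter, the conditional fourth central moment of $Y$ is at most $C$. Also $|Y|\le e^{DB}k$. For $\tau\ge12e^{DB}$, Lemma \ref{poly} therefore applies to $\phi(Y/\tau)$ and $\kappa(Y/\tau)$, and both belong to $V_k$.

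We first show that $\rho\le C$. Choose $\iota>0$, depending only on $\bar\eps$, with $\eta\le1-3\iota$. Fix a constant $\tau$ so large that
\[
\E_b\kappa(Y/\tau)\ge1-6\E_b|Y|/\tau\ge1-\iota .
\]
On a compact interval of abilities of probability $1-\iota$, Chebyshev's inequality and $\kappa(x)\le\min\{1,x^{-2}\}$ give $\E_{b'}[\kappa(Y/\tau)\mid\theta]\le C/\rho^2$. Applying \eqref{conf} to $2\kappa(Y/\tau)-1$ yields $1-2\iota-C/\rho^2\le1-3\iota$. Thus $\rho\le C$, and $Y$ has a bounded fourth moment under both parameters.

Now let $\tau\ge12e^{DB}$ be arbitrary and put $G=Y-\tau\phi(Y/\tau)$, so that $|G|\le3Y^2/\tau$. By \eqref{conf} and Lemma \ref{change},
\[
c\rho\le\E_{b'}Y-\E_bY\le2\eta\tau+C(\eta+\rho)/\tau .
\]
A sufficiently large constant $\tau$ gives $\rho\le C\eta$.
\end{proof}

\begin{theorem}\label{order}
Put $N_k(a)=|\one^\top a|+\|a\|_2+\|a\|_1/k$. For all $J\ge2$, $k\ge1$, $a\in\R^J$ and $0<\eps\le\bar\eps$,
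\[
c\,\eps N_k(a)\le\MB_k^+(a)\le\MB_k(a)\le C\eps N_k(a).
\]
One $\R^J$-valued functional of order $k$ attains the upper bound for all $a$ simultaneously.
\end{theorem}

\begin{proof}
Let $T(p)$ be any $b'\in\mathcal B$ compatible with the $k$-way margins of $p$. It is $V_k$-confusable with the true $b$. Apply Lemma \ref{ksq} to the set $A$ of the $\min\{k^2,J\}$ largest entries of $|w|$. Outside $A$ we have $|w_j|\le C\eta/k$, so
\[
|a^\top(b-b')|\le|s|\,|\one^\top a|+\|a\|_2\|w_A\|_2+C\eta\|a\|_1/k\le C\eps N_k(a).
\]

For the lower bound we give three $V_k^+$-confusable pairs. First, the laws with difficulties $\pm t\one$ differ by an ability shift of $2t$. Their total variation distance is at most $t$, so $\MB_k^+(a)\ge\min\{B,\eta\}|\one^\top a|$.

Next, order the items so that $a_1\ge\dots\ge a_J$. Pair each $l\le J/2$ with $l'=J+1-l$, and put $g_l=a_l-a_{l'}$. Let $b_l=t_l$ and $b_{l'}=-t_l$, with difficulty zero for an unpaired item. Then $a^\top b=\sum_lg_lt_l$. The pair sums $u_l+u_{l'}$ and the unpaired response have the same joint law under $b$ and $-b$. Given these variables, the signs $u_{l'}-u_l$ of the discordant pairs are independent. Their means are $x_l=\tanh(Dt_l)$ under $b$ and $-x_l$ under $-b$, whatever the ability.

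The Hellinger affinity of $q_b$ and $q_{-b}$ is therefore at least $\prod_l(1-x_l^2)^{1/2}$. Their total variation distance is at most $\{1-\prod_l(1-x_l^2)\}^{1/2}\le D\|t\|_2$. Put $t_0=\min\{B,\eta/D\}$. Taking $t$ proportional to $g$ with norm $t_0$ gives $\MB_k^+(a)\ge t_0\|g\|_2$.

Finally, take every $t_l=t_0/k$, and put $x=\tanh(Dt_0/k)$. For $y\in[-1,1]$, let $\mu_y$ be the law obtained by giving all the signs mean $y$. Thus $q_{\pm b}=\mu_{\pm x}$. The signs do not affect the total score. Hence, for $F\in V_k^+$ with $|F|\le1$, the function $y\mapsto\E_{\mu_y}F$ is a polynomial of degree at most $k$ that is bounded by one on $[-1,1]$. Substituting $y=\sin\alpha$ and using \eqref{DS},
\[
|\E_bF-\E_{-b}F|\le2k\arcsin x\le2Dt_0\le2\eta .
\]
So $\MB_k^+(a)\ge t_0\|g\|_1/k$.

If $a_0$ is the median of $a$ and $\nu\in\{1,2\}$, then $\|g\|_\nu\ge\|a-a_0\one\|_\nu\ge\|\Pi a\|_\nu/2$. Also $\|a\|_\nu\le\|\Pi a\|_\nu+|\one^\top a|$. The three bounds together prove the claim.
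\end{proof}

For example, the difference in mean difficulty between two disjoint subtests of $n$ items has minimax bias of order $\eps/\min\{k,\sqrt n\}$. For the whole centered profile,
\begin{equation}\label{rms}
\inf_{T\text{ of order }k}\ \sup_{b,H}\ \frac{\|\Pi(T(p)-b)\|_2}{\sqrt J}\ \asymp\ \frac{\eps}{\min\{k,\sqrt J\}} .
\end{equation}
The upper bound follows by maximizing over contrasts with $\|a\|_2=J^{-1/2}$. For the lower bound, take $\lfloor J/2\rfloor$ entries of $a$ equal to $1/J$, as many equal to $-1/J$, and any remaining entry zero. That bound also holds for tables stratified by the score.

In the following two situations, looking at other items does not help.

\begin{proposition}
\emph{(i)} The minimax bias for a single difficulty $b_j$ is exactly the same for every $k$. It is attained by a function of the proportion correct on item $j$.

\emph{(ii)} Suppose that the items are partitioned into groups $A$, and only the separate table of each group is used. Then the minimax bias for $a^\top b$ is at least $\min\{B,\eta\}\sum_A|\sum_{j\in A}a_j|$.
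\end{proposition}

\begin{proof}
(i) For $V=\operatorname{span}\{1,u_j\}$, confusability means $|\varpi(b_j)-\varpi(b_j')|\le\eta$. Given two such values, make all other coordinates of $b$ and $b'$ equal. The sign of $q_b(u)-q_{b'}(u)$ then depends only on $u_j$, so the total variation distance equals $|\varpi(b_j)-\varpi(b_j')|$. The pair is thus confusable even with full information, and Lemma \ref{dual} applies.

(ii) On group $A$, set every $b_j$ equal to $\min\{B,\eta\}$ times the sign of $\sum_{j\in A}a_j$. Within each group, the laws under $b$ and $-b$ differ by an ability shift and are within total variation distance $\eta$. Choose contaminations that equalize each group's table, and let $H$ and $H'$ be their products over the groups.
\end{proof}

By (ii), the difference in mean difficulty between two subtests made of whole groups keeps a bias of order $\eps$, however large the groups are.

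\subsection{Exact Asymptotic Constant}

For $d=(d_1,d_2)\in[-B,B]^2$ and $\rho\ge0$, define
\[
\omega_d(\theta)=\frac{D/2}{\cosh\frac{D(\theta-d_1)}2+\cosh\frac{D(\theta-d_2)}2},\qquad
\Delta(\rho;d)=\int\tsin\Bigl(\frac{\rho\,\omega_d(\theta)}2\Bigr)f(\theta)\,d\theta .
\]
The function $\rho\mapsto\min_d\Delta(\rho;d)$ is continuous and increases strictly from $0$ towards $1$. Let $\rho_\eps$ be the point at which it equals $\eta$.

\begin{theorem}\label{exact}
Fix $0<\eps<1/2$. Consider any sequence of tests, orders $k$ and nonzero vectors $a$ such that
\[
\one^\top a=0,\qquad k\to\infty,\qquad k\|a\|_2/\|a\|_1\to0 .
\]
Then
\[
\MB_k(a)=(1+o(1))\,\frac{\rho_\eps}{4}\,\frac{\|a\|_1}{k}.
\]
If some $y\in(0,1/2]$ satisfies $\int\sin\{y/\cosh(D\theta/2)\}f(\theta)\,d\theta=\eps/(1-\eps)$, then
\begin{equation}\label{closed}
\frac{\rho_\eps}{4}=\frac{2y}{D}\cosh\frac{DB}2 .
\end{equation}
For $D=1.702$, such a $y$ exists whenever $\eps\le1/4$.
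\end{theorem}

\begin{proof}
We represent a probability $x$ by the angle $\arccos(1-2x)\in[0,\pi]$. The angle of $P(t)$ has derivative $D/\{2\cosh(Dt/2)\}$.

\emph{Step 1: the lower bound.} Fix $\rho<\rho_\eps$, and choose $d$ in the interior of the square with $\Delta(\rho;d)<\eta$. Put $b_j=d_1$ and $b_j'=d_1-\rho/k$ if $a_j>0$. Put $b_j=b_j'=d_2$ otherwise. Then $a^\top(b-b')=\rho\|a\|_1/(2k)$, and $b'\in\mathcal B$ for large $k$.

We compare ability $\theta$ under $b$ with ability $\theta'=\theta-t(\theta)/k$ under $b'$, where
\[
t(\theta)=\frac{\rho\cosh\frac{D(\theta-d_2)}2}{\cosh\frac{D(\theta-d_1)}2+\cosh\frac{D(\theta-d_2)}2}.
\]
For fixed $\theta$, the angle of every item moves by $(\rho\,\omega_d(\theta)+o(1))/k$ in absolute value. Since $t$ and $t'$ are bounded, Scheff\'e's lemma shows that the law of $\theta'$ tends to $N(0,1)$ in total variation.

Let $F\in V_k$ with $|F|\le1$. Its expectation under independent responses with success probabilities $(1-\cos\alpha_j)/2$ is a polynomial of degree at most $k$ in the $\cos\alpha_j$. It is bounded by one for all real $\alpha$. Along a line with direction $\alpha'-\alpha$, its frequencies are at most $k\|\alpha'-\alpha\|_\infty$. By \eqref{DS} and dominated convergence,
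\[
\sup_F|\E_bF-\E_{b'}F|\le2\Delta(\rho;d)+o(1)<2\eta
\]
for large $k$. Lemma \ref{dual} gives $\MB_k(a)\ge\rho\|a\|_1/(4k)$.

\emph{Step 2: reduction of the upper bound to two homogeneous subtests.} Take any sequence of $V_k$-confusable pairs, and write $b-b'=s\one+w$ as in Lemma \ref{ksq}. That lemma implies
\begin{equation}\label{large}
\|w_A\|_2\le C\sqrt{|A|}/k\qquad\text{whenever }|A|\ge k^2 .
\end{equation}
Choose integers $K\to\infty$ with $Kk\|a\|_2=o(\|a\|_1)$, and put $N=K^2k^2$. Since $\|a\|_1\le\sqrt J\|a\|_2$, we have $N=o(J)$. Let $w^+\ge0\ge w^-$ be the $N$th largest and $N$th smallest entries of $w$. Truncate $w$ to $[w^-,w^+]$. Using $\one^\top a=0$ for the truncated part and \eqref{large} for the remainder,
\[
|a^\top(b-b')|\le\tfrac12\|a\|_1(w^+-w^-)+CK\|a\|_2 .
\]
The last term is $o(\|a\|_1/k)$. By Lemma \ref{dual}, it suffices to prove $\limsup k(w^+-w^-)\le\rho_\eps$.

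Divide $[-B,B]$ into $K$ equal intervals. Among the $N$ items with the largest $w_j$, there is a set $A_1$ of $n=Kk^2$ items whose $b_j$ lie in one interval. Choose $A_2$ in the same way among the $N$ smallest. Pass to a subsequence that attains the upper limit and along which
\[
b_j\to d_i\text{ uniformly on }A_i,\qquad s\to s_0,\qquad \frac kn\sum_{j\in A_i}w_j\to h_i\qquad(i=1,2).
\]
The $h_i$ are finite by \eqref{large}. Both $d$ and $d-s_0\one$ lie in $[-B,B]^2$, because they are limits of averages of $b$ and $b'$. Put $\rho=h_1-h_2$, which is at least $\lim k(w^+-w^-)$. We may assume $\rho>0$, and must show $\rho\le\rho_\eps$.

Let $x_i$ be a respondent's proportion correct on $A_i$. Define the subtest ability estimates
\[
\vartheta_i=\bar P_i^{-1}(x_i),\qquad \bar P_i(\theta)=\frac1n\sum_{j\in A_i}P(\theta-b_j).
\]
The functions $\bar P_i$ converge to $P(\cdot-d_i)$ together with all derivatives, and their inverses do likewise on compact subsets of $(0,1)$. Given the ability, $x_i$ has standard deviation at most $n^{-1/2}=o(1/k)$. Under $b$ at ability $\theta$, we therefore have $\vartheta_i=\theta+o_P(1/k)$.

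Under $b'$ at ability $\theta-s$, the success probabilities are $P(\theta-b_j+w_j)$. Taylor's formula and \eqref{large} show that $x_i$ has mean $\bar P_i(\theta)+P'(\theta-d_i)h_i/k+o(1/k)$. In both cases $\vartheta_i\to\theta$, and in probability
\begin{equation}\label{limit}
k(\vartheta_1-\vartheta_2)\to0\ \text{ under }b,\qquad k(\vartheta_1-\vartheta_2)\to\rho\ \text{ under }b' .
\end{equation}

\emph{Step 3: a polynomial that detects the discrepancy.} Fix $\Theta>0$ and a smooth function $\omega$ with $0\le\omega<\min\{\omega_d,\pi/\rho\}$. Regard $\Psi=\omega(\vartheta_1)(\vartheta_1-\vartheta_2)$ as a function of the angles $\alpha_i=\arccos(1-2x_i)$. At $\vartheta_1=\vartheta_2=\theta$,
\[
\|\nabla_\alpha\Psi\|_1\to\omega(\theta)/\omega_d(\theta)<1 .
\]
We can thus fix $\iota>0$ and a smooth compactly supported $\chi:\R^2\to[0,1]$ with two properties. First, $\chi(\theta,\theta)=1$ for $|\theta|\le\Theta$. Second, $\|\nabla_\alpha\Psi\|_1\le1-\iota$ on the support of $\chi(\vartheta_1,\vartheta_2)$, far enough along the sequence. Put
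\[
\Phi=\chi(\vartheta_1,\vartheta_2)\,\sin\bigl(k\Psi-\rho\,\omega(\vartheta_1)/2\bigr),
\]
extended by zero to the boundary of $[0,\pi]^2$.

Expand $\Phi$ in the functions $\cos(\nu_1\alpha_1)\cos(\nu_2\alpha_2)$. Each coefficient is a sum of a bounded number of oscillatory integrals with phases $\pm k\Psi\pm\nu_1\alpha_1\pm\nu_2\alpha_2$. Their amplitudes have compact support and uniformly bounded derivatives. Suppose $l=\nu_1+\nu_2>k$. After division by $l$, each phase has bounded derivatives and a gradient of $\ell_1$-norm at least $\iota$. Three integrations by parts bound the coefficient by $O(l^{-3})$ (H\"ormander, 1983, Theorem 7.7.1). The terms with $l>k$ therefore sum to $O(1/k)$ uniformly.

Now $\cos(\nu_i\alpha_i)$ is a polynomial of degree $\nu_i$ in $x_i$. So $\Phi$ is within $O(1/k)$ of an element of $V_k$, and \eqref{conf} gives $\E_{b'}\Phi-\E_b\Phi\le2\eta+o(1)$. By \eqref{limit},
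\[
\int\chi(\theta,\theta)\sin\bigl(\rho\,\omega(\theta)/2\bigr)\{f(\theta-s_0)+f(\theta)\}\,d\theta\le2\eta .
\]
Let $\Theta\to\infty$, and then let $\omega$ tend pointwise to $\min\{\omega_d,\pi/\rho\}$. We obtain $\Delta(\rho;d-s_0\one)+\Delta(\rho;d)\le2\eta$. One of the two terms is at most $\eta$, so $\rho\le\rho_\eps$.

\emph{Step 4: the closed form.} The function $g(x)=\tsin(1/x)$ is nonincreasing. It is convex on $[1,\infty)$, since $t\tan t\le2$ for $0<t\le1$. Its tangent at any $x_0\ge2$ also lies below $g$ on $(0,1]$. Indeed, there the tangent is at most $2/x_0-x/x_0^2\le1-x/4$. On the other hand, $g=1$ on $(0,2/\pi]$, and $g\ge\sin1>1-1/(2\pi)$ on $[2/\pi,1]$.

Put $\rho=(8y/D)\cosh(DB/2)$, $X(\theta)=2/\{\rho\,\omega_d(\theta)\}$ and $X_0(\theta)=\cosh(D\theta/2)/y\ge2$. The addition formula for $\cosh$ gives $X(\theta)+X(-\theta)\le2X_0(\theta)$, and $X=X_0$ when $d=(B,-B)$. By the tangent inequality,
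\[
g(X(\theta))+g(X(-\theta))\ge2g(X_0(\theta)).
\]
Integration gives $\min_d\Delta(\rho;d)=\int g(X_0)f=\eta$, which proves \eqref{closed}.

Finally, $1/\cosh t\ge e^{-t^2/2}$ and concavity of the sine show that the integral defining $y$ is at least $\sin(1/2)(1+D^2/4)^{-1/2}$ at $y=1/2$. This exceeds $1/3$ when $D=1.702$.
\end{proof}

The extremal check $\Phi$ is a person-fit statistic. It compares the abilities estimated from two subtests, and $k\omega_d(\theta)$ is the highest frequency at which $k$-way margins can read their difference.

\subsection{Influence Function}

Using complete response patterns does not by itself deliver the gain in \eqref{rms}. The reason is a classical limitation of locally linear estimators (He \& Simpson, 1993), which takes the following form here.

Consider an $M$-estimator whose estimating function is smooth, is unbiased under the model, and has a nonsingular expected Jacobian. The two estimating functions of Itaya and Hayashi (2025) are unbiased, so their estimators qualify under their nonsingularity assumption. Differentiating the unbiasedness identity gives $\E_b[\mathrm{IF}\,(\nabla\log q_b)^\top]=\mathrm{Id}$, where $\mathrm{IF}$ is the influence function. The Fisher information is at most the information with $\theta$ observed, which is at most $(D^2/4)\mathrm{Id}$. Hence $\E_b[\mathrm{IF}\,\mathrm{IF}^\top]\succeq(4/D^2)\mathrm{Id}$, and
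\[
\max_u\frac{\|\Pi\,\mathrm{IF}(u)\|_2}{\sqrt J}\ge\frac2D\sqrt{1-\frac1J}.
\]
As $\eps\to0$, the worst root-mean-square bias of such an estimator therefore exceeds the full-information minimax value by a factor of at least $c\sqrt J$. This holds for every fixed choice of its hyperparameter.

\section{Computation}

The functional in Theorem \ref{order} requires $\eps$ and a search over contaminations. We now give an estimator that needs neither. It starts from the balance equations of the spectral method (Nguyen \& Zhang, 2022). With $z_j=e^{Db_j}$, define the residual vector $r=r(u;b)$ by
\[
r_j=\frac1J\sum_{l=1}^J\{z_ju_j(1-u_l)-z_lu_l(1-u_j)\}.
\]
Put $\bar z=e^{3DB}$. For $b\in[-3B,3B]^J$ we have $\one^\top r=0$ and $\|r\|_2\le\bar z\sqrt J$.

Let $\mathcal M$ be the set of positive semidefinite matrices of trace one. For $M\in\mathcal M$ and $\tau\ge\bar z\sqrt J/m$, give a respondent the weight
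\[
W_M=\kappa\bigl(\|M^{1/2}r\|_2/\tau\bigr).
\]
With $\hat\E$ denoting the average over the $I$ respondents, put
\[
g(M)=(\hat\E-\E_b)[W_Mr],\qquad S(M)=(\hat\E-\E_b)[W_Mrr^\top].
\]
The integrands have degree at most $4m\le k$, so both quantities are determined by the $k$-way sample margins.

Subtracting the model expectation follows Basu et al.\ (1998). Learning the suspicious directions from second moments follows Diakonikolas et al.\ (2016), in the regret form used by Hopkins et al.\ (2020). The outer loop is a robust gradient method in the manner of Prasad et al.\ (2020). Contamination errors free of logarithmic factors were obtained for Gaussian means, from complete data, by Diakonikolas et al.\ (2018, 2023).

\begin{algorithm}
\caption{Robust Calibration from $k$-Way Margins}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} sample margins of order $k\ge4$; constants $\Lambda\ge1$, $\mu>0$, $\lambda\in(0,1)$; an integer $T$.
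\State Let $b_j^{(0)}$ be $\varpi^{-1}(\hat\E u_j)$ truncated to $[-B,B]$.
\State Put $\mathcal C=\{b\in[-3B,3B]^J:\one^\top b=\one^\top b^{(0)}\}$, $\Gamma=2\bar z^2J+1$ and $N=\lceil\Gamma^2I\rceil$.
\For{$t=0,\dots,T-1$}
\State Use $b=b^{(t)}$ and $\tau=\tau_t=\max\{\bar z\sqrt J/m,\ 2\Lambda,\ 4\Lambda B\sqrt J\lambda^t\}$. Set $M_1=\mathrm{Id}/J$.
\State For $i=1,\dots,N$, set $M_{i+1}=\Proj_{\mathcal M}\{M_i+S(M_i)/(\Gamma\sqrt N)\}$.
\State Set $\bar g=N^{-1}\sum_{i\le N}g(M_i)$ and $b^{(t+1)}=\Proj_{\mathcal C}(b^{(t)}-\mu\bar g)$.
\EndFor
\State \textbf{Output:} $\hat b=b^{(T)}$. (All projections are Euclidean.)
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{finite}
There are constants $\eps_0,\Lambda,\mu,\lambda,C$, depending only on $D$ and $B$, with the following property. Let the sample consist of $(1-\eps)I$ independent patterns from $q_{b^*}$, where $b^*\in\mathcal B$, and $\eps I$ arbitrary patterns, which may depend on the former. Let $x>0$ and $\zeta=\sqrt{(J+x)/I}$, and suppose $\eps+\zeta\le\eps_0$. Then Algorithm \ref{alg} with $T=\lceil C\log(IJ)\rceil$ satisfies, with probability at least $1-e^{-x}$,
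\[
\frac{\|\Pi(\hat b-b^*)\|_2}{\sqrt J}\le C\left(\frac{\eps}{\min\{k,\sqrt J\}}+\sqrt{\frac{1+x/J}{I}}\right).
\]
\end{theorem}

\begin{proof}
Write $\E_*=\E_{b^*}$ and $\hat\E=(1-\eps)\E_n+\eps\E_o$, where $\E_n$ and $\E_o$ average over the clean and the aberrant patterns. For $b\in[-3B,3B]^J$, put $\delta=\|\Pi(b-b^*)\|_2$ and $R=1+\delta$. Below, $a$ is any unit vector.

\emph{Step 1: the residual.} Under $q_b$, $r$ has mean zero given $\theta$. Changing $u_j$ changes $a^\top r$ by at most $\bar z(|a_j|+J^{-1/2})$. The bounded-differences inequality, applied given $\theta$, shows that $a^\top r$ is sub-Gaussian with constant $C$.

We can write $r=L(u)z$, where
\[
L(u)=(1-\one^\top u/J)\operatorname{diag}(u)-(\one-u)u^\top/J
\]
has operator norm at most $2$. If $s$ is the mean of $b-b^*$, it follows that
\begin{equation}\label{env}
\|r(u;b)-e^{Ds}r(u;b^*)\|_2\le C_1\delta .
\end{equation}
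Thus $\|\E_*r\|_2\le C_1\delta$, and $(a^\top r)^4$ has expectation at most $CR^4$ under both $b$ and $b^*$. By Jensen's inequality, the same bound holds for $\|M^{1/2}r\|_2^4$.

With $v=b-b^*$, we also have
\[
\E_*r_j=\frac1J\sum_lc_{jl}(e^{Dv_j}-e^{Dv_l}),\qquad c_{jl}=\int e^{D\theta}Q_j^*Q_l^*f\,d\theta\ge c .
\]
Symmetry of $c_{jl}$ gives $v^\top\E_*r\ge c_1\delta^2$, and we may take $c_1\le C_1$.

Lemma \ref{unif} in the Appendix provides an event of probability at least $1-e^{-x}$ on which
\begin{equation}\label{dev}
\max_j|(\E_n-\E_*)u_j|\le C\zeta,\qquad
|(\E_n-\E_*)[W_M(a^\top r)^\nu]|\le C\zeta R^\nu\quad(\nu=1,2),
\end{equation}
uniformly in $a,b,M,\tau$. We work on this event. For $b\in\mathcal C$, the mean $s$ of $b-b^*$ is fixed, and $|s|\le\min\{2B,C(\eps+\zeta)\}$. So $b^\circ=b^*+s\one$ lies in $\mathcal C$, and $\delta=\|b-b^\circ\|_2$.

\emph{Step 2: one outer iteration.} Suppose $\tau\ge\Lambda R$, and put $\bar\delta=\delta+\eps+\zeta$. Note that $R\min\{1,\bar\delta\}\le2\bar\delta$ and $0\le1-W_M\le6\|M^{1/2}r\|_2/\tau$. Lemma \ref{change} gives
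\begin{equation}\label{shift}
|(\E_*-\E_b)[W_M(a^\top r)^2]|\le C\bar\delta R,\qquad
|(\E_*-\E_b)[(1-W_M)a^\top r]|\le C\bar\delta R/\tau .
\end{equation}
By \eqref{dev}, \eqref{shift} and $\eps\E_b(a^\top r)^2\le C\eps$,
\begin{equation}\label{cov}
\|S(M)-\eps\E_o[W_Mrr^\top]\|_{\mathrm{op}}\le C\bar\delta R .
\end{equation}
Lemma \ref{poly} gives $W_M\,r^\top Mr\le\tau^2$ for every pattern. Therefore $\langle M,S(M)\rangle\le\eps\tau^2+C\bar\delta R$.

We use the regret argument of Zinkevich (2003). The set $\mathcal M$ has squared Frobenius diameter at most $2$, and $\|S(M)\|_{\mathrm F}\le\Gamma$. Expanding $\|M_{i+1}-M\|_{\mathrm F}^2$ and summing over $i$ gives
\[
\frac1N\sum_{i\le N}\langle M-M_i,S(M_i)\rangle\le\frac{3\Gamma}{2\sqrt N}\le2\zeta\qquad(M\in\mathcal M).
\]
Let $\bar W=N^{-1}\sum_{i\le N}W_{M_i}\in[0,1]$. Taking $M=aa^\top$ and using \eqref{cov} yields $\eps\E_o[\bar W(a^\top r)^2]\le\eps\tau^2+C\bar\delta R$. By the Cauchy--Schwarz inequality,
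\[
\|\eps\E_o[\bar Wr]\|_2\le\eps\tau+C(\eps\bar\delta R)^{1/2}\le C(\eps\tau+\bar\delta R/\tau).
\]
Since $\E_br=0$, we have the identity
\[
\bar g-\E_*r=\eps\E_o[\bar Wr]+(1-\eps)(\E_n-\E_*)[\bar Wr]-\eps\E_*[\bar Wr]-(\E_*-\E_b)[(1-\bar W)r].
\]
Its norm is at most $C(\eps\tau+\zeta R+\bar\delta/\Lambda)$, with $C$ independent of $\Lambda$. For large $\Lambda$ and small $\eps_0$, this is at most $c_1\delta/4+C(\eps\tau+\zeta)$.

Take $\mu=c_1/C_1^2$. By Step 1, $\|b-b^\circ-\mu\E_*r\|_2\le(1-\mu c_1/2)\delta$. Projection does not increase the distance to $b^\circ$. With $\varrho=\mu c_1/4$, we obtain
\begin{equation}\label{rec}
\delta_{t+1}\le(1-\varrho)\delta_t+C_2(\eps\tau_t+\zeta).
\end{equation}

\emph{Step 3: iteration.} Take $\lambda=1-\varrho/2$, and require $C_2\eps_0\le\varrho/(4\Lambda)$. We claim that $\delta_t\le\tau_t/(2\Lambda)$ for all $t$. This holds at $t=0$ because $\delta_0\le2B\sqrt J$. If it holds at $t$, then $\tau_t\ge\Lambda(1+\delta_t)$, and \eqref{rec} gives $\delta_{t+1}\le\lambda\tau_t/(2\Lambda)\le\tau_{t+1}/(2\Lambda)$.

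So \eqref{rec} holds at every step. After $O(\log J)$ steps, $\tau_t=\max\{\bar z\sqrt J/m,2\Lambda\}$. After a further $O(\log(IJ))$ steps, $\delta_t\le C(\eps\sqrt J/k+\eps+\zeta)$. Dividing by $\sqrt J$ completes the proof.
\end{proof}

The model expectations need not be exact. Errors of at most $I^{-1/2}$ in each $b_j^{(0)}$, in $g$ (Euclidean norm) and in $S$ (Frobenius norm) are absorbed by the terms in $\zeta$. All integrands are bounded by $CJ$. By Hoeffding's inequality, polynomially many freshly simulated patterns per evaluation give this accuracy throughout, except with probability $e^{-I}$. Given the response matrix, the algorithm therefore runs in time polynomial in $I$, $J$ and $k$, without forming the tables.

\section{Conclusion and Future Directions}

The protection that other items give against aberrant respondents depends on the quantity being estimated. A single difficulty gains nothing in the worst case, and the mean difficulty gains at most a constant factor. Contrasts spread over many items gain a factor proportional to the order of the margins, until that order reaches the square root of the number of items involved. In particular, no choice of robust loss function can give a pairwise method a worst-case root-mean-square bias that vanishes with the test length.

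The results have limits. The lower bounds concern asymptotic bias under the worst contamination, and a specific mechanism such as uniform guessing may be much easier to handle. Theorem \ref{exact} treats unstratified margins and does not give the constant when $k$ is comparable to $\|a\|_1/\|a\|_2$. Theorem \ref{finite} needs a small contamination fraction and $I\ge CJ$. Its constants have not been optimized, and the algorithm has not been tested numerically. The lower bounds carry over to models that contain the 1PLM, but matching upper bounds with unknown discriminations remain open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Basu, A., Harris, I. R., Hjort, N. L., \& Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika, 85}.

Bogdanov, A., Ishai, Y., Viola, E., \& Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. \emph{CRYPTO}.

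Chen, M., Gao, C., \& Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics, 46}.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., \& Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. arXiv:1604.06443.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., \& Stewart, A. (2018). Robustly learning a Gaussian: Getting optimal error, efficiently. \emph{SODA}.

Diakonikolas, I., Kane, D., Pensia, A., \& Pittas, T. (2023). Near-optimal algorithms for Gaussians with Huber contamination: Mean estimation and linear regression. arXiv:2312.01547.

Diakonikolas, I., Kane, D., \& Sun, Y. (2022). Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. arXiv:2206.04589.

Donoho, D. L., \& Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Annals of Statistics, 16}.

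Duffin, R. J., \& Schaeffer, A. C. (1937). Some inequalities concerning functions of exponential type. \emph{Bulletin of the American Mathematical Society, 43}.

Fujisawa, H., \& Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{Journal of Multivariate Analysis, 99}.

He, X., \& Simpson, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. \emph{Annals of Statistics, 21}.

Hong, M. R., \& Cheng, Y. (2019). Robust maximum marginal likelihood (RMML) estimation for item response theory models. \emph{Behavior Research Methods, 51}.

Hopkins, S. B., Li, J., \& Zhang, F. (2020). Robust and heavy-tailed mean estimation made simple, via regret minimization. \emph{NeurIPS}.

H\"ormander, L. (1983). \emph{The analysis of linear partial differential operators I}. Springer.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics, 35}.

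Itaya, Y., \& Hayashi, K. (2025). Robust estimation of item parameters via divergence measures in item response theory. arXiv:2502.10741.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}.

Maydeu-Olivares, A., \& Joe, H. (2005). Limited- and full-information estimation and goodness-of-fit testing in $2^n$ contingency tables. \emph{Journal of the American Statistical Association, 100}.

Nguyen, D., \& Zhang, A. (2022). A spectral approach to item response theory. arXiv:2210.04317.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. \emph{STOC}.

Prasad, A., Suggala, A. S., Balakrishnan, S., \& Ravikumar, P. (2020). Robust estimation via robust gradient estimation. \emph{Journal of the Royal Statistical Society B, 82}.

Tian, K., Kong, W., \& Valiant, G. (2017). Learning populations of parameters. \emph{NeurIPS}.

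Welz, M., Mair, P., \& Alfons, A. (2024). Robust estimation of polychoric correlation. arXiv:2407.18835.

Yang, Y., \& Ma, C. (2024). Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.

Zwinderman, A. H. (1995). Pairwise parameter estimation in Rasch models. \emph{Applied Psychological Measurement, 19}.
\par}

\appendix
\section*{Appendix}
\section{The Uniform Deviation Bound}

\begin{lemma}\label{unif}
Suppose that there are $n\ge I/2$ clean patterns and that $\zeta\le1$. With probability at least $1-e^{-x}$, \eqref{dev} holds for all unit vectors $a$, all $b\in[-3B,3B]^J$, all $M\in\mathcal M$ and all $\tau\ge\max\{1,\bar z\sqrt J/m\}$.
\end{lemma}

\begin{proof}
We use the following inequality of Maurer (2016). Let real functions $F_i$ and vector-valued functions $G_i$ on a countable index set satisfy $|F_i(t)-F_i(t')|\le\|G_i(t)-G_i(t')\|_2$. Then, for independent random signs,
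\[
\E\sup_t\sum_i\sigma_iF_i(t)\le\sqrt2\,\E\sup_t\sum_{i,l}\sigma_{il}G_{il}(t).
\]
By continuity, all suprema below may be taken over countable sets.

Denote the clean patterns by $u^1,\dots,u^n$. Fix $a$ and $\nu\in\{1,2\}$, and consider the functions
\[
F=\kappa(X)Y^\nu,\qquad X=\|M^{1/2}r\|_2/\tau,\qquad Y=a^\top r/R,
\]
indexed by $(b,M,\tau)$. By \eqref{env}, $|Y|\le U:=C(1+|a^\top r(u;b^*)|)$. The variable $U\ge1$ is sub-Gaussian and does not depend on the index. For two indices, Lemma \ref{poly} gives
\[
|F-F'|\le6U^2(|X-X'|+|Y-Y'|).
\]

Put $K_i=U(u^i)^2$. The formula for $L$ and a second-moment calculation give
\[
\Xi:=\E_\sigma\sup_{\|z\|_\infty\le\bar z}\Bigl\|\sum_i\sigma_iK_iL(u^i)z\Bigr\|_2\le2\bar z\Bigl(J\sum_iK_i^2\Bigr)^{1/2}.
\]
Here the diagonal part of $L$ is bounded using the Euclidean norm of its diagonal, and the rank-one part using the Frobenius norm and $\|z\|_2\le\bar z\sqrt J$.

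Since $Y=a^\top L(u)(z/R)$, we have $\E_\sigma\sup\sum_i\sigma_iK_iY(u^i)\le\Xi$. For a standard normal vector $\xi$, we have $\|M^{1/2}r\|_2=\sqrt{\pi/2}\,\E_\xi|\xi^\top M^{1/2}r|$ and $\E\|M^{1/2}\xi\|_2\le1$. Hence
\[
\sup\sum_i\sigma_iK_iX(u^i)\le\sqrt{\pi/2}\sup_{\|h\|_2\le1,\ \|z\|_\infty\le\bar z}\ \sum_i\sigma_iK_i|h^\top L(u^i)z| .
\]
By Maurer's inequality in one dimension, the right side has expectation at most $C\Xi$. Let $Z_\pm=\sup\pm(\E_n-\E_*)F$. Symmetrization, Maurer's inequality in two dimensions and $\E K_i^2\le C$ now give $\E Z_\pm\le C\sqrt{J/n}$.

Since $|F|\le U^2$, the $i$th Doob martingale difference of $nZ_\pm$ is bounded in absolute value by $K_i+\E K_i$. This variable is sub-exponential and independent of the earlier patterns. The conditional moment generating function of the difference is therefore at most $e^{Ct^2}$ for $|t|\le c$. Chernoff's bound gives
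\[
Z_\pm\le C\bigl(\sqrt{(J+y)/n}+y/n\bigr)
\]
with probability at least $1-e^{-y}$.

Take $y=x+CJ$, and apply a union bound over both signs, both values of $\nu$, and a $1/4$-net of the unit sphere with at most $9^J$ points. For each index, the deviation is a linear or quadratic form in $a$. Its absolute supremum over the sphere is thus at most twice its absolute maximum over the net. This proves the second bound in \eqref{dev}, with failure probability at most $e^{-x}/2$. The first follows, with the same failure probability, from Hoeffding's inequality and a union bound over the items.
\end{proof}

\end{document}
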